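\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
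\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{A Short Proof of the Truncated Posterior Cram\'er-Rao Recursion for Nonlinear Filtering with Finitely Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Shen obtained an approximate recursion for the posterior Cram\'er-Rao bound of a nonlinear system whose noises are auto-correlated and cross-correlated over finitely many steps. Their approximation truncates two conditional densities to a finite memory. We give a short proof that, after this truncation, the recursion is an identity for all correlation lengths, provided that the expectations and inverses in it exist. The proof is one induction whose step consists of two matrix multiplications. It needs no division into cases, no formula for the inverse of a partitioned matrix and no definiteness. One scalar example illustrates the proof. A second shows that the truncation can change the bound by an arbitrarily large factor, so that it cannot be left out of the statement.
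\end{abstract}

\noindent{\bf keywords:} Posterior Cram\'er-Rao bound; nonlinear filtering; colored noise; Schur complement; Gaussian elimination

\section{Introduction}\label{sec_1}

In tracking and navigation, the noises of a dynamic system are often correlated in time and with each other. A maneuver lasts for several sampling periods, successive readings of a fast sensor share their errors, and one disturbance may act on both a vehicle and its instruments \cite{BLK01,Simon06}. For a nonlinear system the optimal filter is rarely available, and a practical filter is judged against a lower bound on the mean-square error. Such a bound is most useful when it can be updated with matrices of fixed size.

The usual choice is the posterior Cram\'er-Rao bound (PCRB) of Van Trees \cite{VanTrees68}. Bobrovsky and Zakai \cite{BZ75} applied it to filtering, and Tichavsk\'y, Muravchik and Nehorai \cite{TMN98} found the standard recursion for independent white noises. Related computations are known for factor graphs \cite{Dauwels05}, for cooperative navigation \cite{SMW11}, and for joint state and parameter estimation with autoregressive noise \cite{LDH22}. The closest work is that of Wang and Shen \cite[Proposition 3.1]{WS14}, who allow finite-step auto-correlation and cross-correlation together. They first truncate the transition and measurement densities to a finite memory. They then distinguish three cases, according to which density reaches further into the past. In each case they partition the growing information matrix at consecutive times and compare Schur complements by means of two lemmas on partitioned inverses.

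In this paper we prove their proposition by a shorter argument, under the same truncation and assuming, as they do, that the required expectations and inverses exist. Padding with zeros puts both densities on a common window of states, which removes the cases. We then carry through time the linear equation
\[
\mA_k\mat{\mU_k\\ \mI}=\mat{0\\ \mE_k},
\]
where $\mA_k$ is the information matrix of the whole trajectory, $\mE_k$ is the fixed-size matrix of the recursion, and $\mU_k$ never has to be computed. This equation contains no inverse, so it passes from $k$ to $k+1$ by multiplication alone.

The ingredients are classical. The recursion is block Gaussian elimination in a banded matrix \cite{GVL13}, and describing a Schur complement by a linear equation is a standard device; see Ando \cite{Ando79}. That elimination may be done in stages is the quotient formula of Crabtree and Haynsworth \cite{CH69}. Quoting that formula would also shorten the proof in \cite{WS14}, but only by moving its main calculation into a citation. Minimizing quadratic forms is another familiar route, but it requires definiteness. Our contribution is an arrangement of the elimination that needs neither. The recursion itself is due to Wang and Shen.

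Section \ref{sec_2} describes the model and the truncation, and Section \ref{sec_3} states the results. Two examples follow in Section \ref{sec_4} and conclusions in Section \ref{sec_5}. The proofs, which quote no other result, form the Appendix.

\section{Preliminaries}\label{sec_2}

\subsection{Problem Formulation}

The states $\vx_k\in\mathbb{R}^r$ and the measurements $\vz_k\in\mathbb{R}^n$ satisfy
\begin{equation}\label{eq_model}
\vx_{k+1}=f_k(\vx_k,\vw_k),\qquad \vz_k=h_k(\vx_k,\vv_k).
\end{equation}
Four integers $l_1,l_2,l_3,l_4\geq0$ give the ranges of pairwise dependence among the noises:
\begin{enumerate}
\item $\vv_k$ and $\vv_j$ are independent when $|k-j|>l_1$;
\item $\vw_k$ and $\vw_j$ are independent when $|k-j|>l_2$;
\item $\vv_k$ and $\vw_j$ are independent unless $k-l_3\leq j\leq k+l_4-1$.
\end{enumerate}
Thus $l_3$ and $l_4$ are the backward and forward cross-correlation lengths. Put
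\[
l_2'=\max\{l_2,1\},\qquad l_3'=\max\{l_3,1\},\qquad m=\max\{l_2',\,l_3'-1\}.
\]
We write $\vx_{i:j}$ for the stacked vector of $\vx_i,\ldots,\vx_j$, which is empty if $i>j$. In particular, $\mX_k=\vx_{0:k}$ and $\mZ_k=\vz_{0:k}$. Their joint density $p_k$ obeys the chain rule
\[
p_{k+1}=p_k\;p(\vx_{k+1}\mid\mX_k,\mZ_k)\;p(\vz_{k+1}\mid\mX_{k+1},\mZ_k).
\]

The \emph{truncation} of \cite[Section 6.1]{WS14} replaces the last two factors by
\begin{equation}\label{eq_bc}
\begin{aligned}
b_k&=p(\vx_{k+1}\mid \vx_{k-l_2'+1:k},\ \vz_{k-l_4+1:k}),\\
c_k&=p(\vz_{k+1}\mid \vx_{k-l_3'+2:k+1},\ \vz_{k-l_1+1:k}).
\end{aligned}
\end{equation}
Fix an initial time $k_0\geq\max\{m,l_1,l_4\}-1$, so that no index in (\ref{eq_bc}) is negative for $k\geq k_0$. The choice $k_0=\max\{l_1,l_2,l_3,l_4\}$ made in \cite{WS14} is admissible. The truncated joint densities are
\begin{equation}\label{eq_trunc}
\tilde p_{k_0}=p_{k_0},\qquad \tilde p_{k+1}=\tilde p_k\,b_k\,c_k\quad(k\geq k_0).
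\end{equation}
The word ``approximately'' in \cite[Proposition 3.1]{WS14} refers to the replacement of $p_k$ by $\tilde p_k$. This is the only approximation made there, and no estimate of its error is claimed.

\subsection{Posterior Cram\'er-Rao Bounds}

Sizes of matrices are counted in $r\times r$ blocks. Partition a square matrix $\mA$ so that its lower right corner $\mA^{22}$ has $s\times s$ blocks. If $\mA^{11}$ is invertible, the Schur complement on that corner is
\begin{equation}\label{eq_schur}
\Sc_s(\mA)=\mA^{22}-\mA^{21}(\mA^{11})^{-1}\mA^{12},\qquad
\mA=\mat{\mA^{11}&\mA^{12}\\ \mA^{21}&\mA^{22}}.
\end{equation}
If the corner is all of $\mA$, then $\Sc_s(\mA)=\mA$.

Let $\triangle_\alpha^\beta=\nabla_\alpha\nabla_\beta^T$, and let $\Ex$ be expectation under the law of (\ref{eq_model}). We assume throughout that the second derivatives of $\ln p_{k_0}$, $\ln b_k$ and $\ln c_k$ with respect to the states exist and are integrable. The truncated information matrix and its information submatrix for $\vx_k$ are
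\begin{equation}\label{eq_J}
\mA_k=\Ex\big(-\triangle_{\mX_k}^{\mX_k}\ln\tilde p_k\big),\qquad \mJ_k=\Sc_1(\mA_k).
\end{equation}
One may instead define $\mJ_k$ as the inverse of the last diagonal block of $\mA_k^{-1}$. Our proof covers both definitions.

Let $\mJ_k^{\rm ex}$ be formed in the same way from $p_k$. Under the regularity conditions of the Van Trees inequality \cite{VanTrees68}, every estimator $\hat\vx_k(\mZ_k)$ satisfies
\begin{equation}\label{eq_VT}
\Ex\big[(\hat\vx_k-\vx_k)(\hat\vx_k-\vx_k)^T\big]\geq(\mJ_k^{\rm ex})^{-1}.
\end{equation}
We use (\ref{eq_VT}) only in Example 2, for a nondegenerate Gaussian model. The matrix $\mJ_k^{-1}$ is the approximate PCRB of \cite{WS14}. It equals the PCRB when $b_k$ and $c_k$ are the full conditional densities at every step.

\section{Main results}\label{sec_3}

A superscript with a comma, as in $\mM^{i,j}$, selects a single $r\times r$ block. Blocks whose indices are out of range are zero. The two factors in (\ref{eq_bc}) contribute the matrices
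\begin{align*}
\mB_k^{i,j}&=\Ex\Big(-\triangle_{\vx_{k-l_2'+i}}^{\vx_{k-l_2'+j}}\ln b_k\Big),&&1\leq i,j\leq l_2'+1,\\
\mC_k^{i,j}&=\Ex\Big(-\triangle_{\vx_{k+1-l_3'+i}}^{\vx_{k+1-l_3'+j}}\ln c_k\Big),&&1\leq i,j\leq l_3'.
\end{align*}
Neither factor involves a state outside the window $\vx_{k-m+1:k+1}$, so we treat them together and set
\begin{equation}\label{eq_G}
\mG_k=\Ex\Big(-\triangle_{\vx_{k-m+1:k+1}}^{\vx_{k-m+1:k+1}}\ln (b_kc_k)\Big)
=\mat{\mD_k^{11}&\mD_k^{12}\\ \mD_k^{21}&\mD_k^{22}}.
\end{equation}
Here $\mD_k^{11}$ has $m\times m$ blocks and $\mD_k^{22}$ is one block. In words, $\mG_k$ is the sum of $\mB_k$ and $\mC_k$ with their lower right corners aligned.

\begin{proposition}[Wang and Shen \cite{WS14}]\label{prop_main}
Let $l_1,l_2,l_3,l_4\geq0$, and let $\mJ_k$ be the information submatrices (\ref{eq_J}) of the truncated densities (\ref{eq_trunc}). Start from $\mE_{k_0}=\Sc_m(\mA_{k_0})$, and for $k\geq k_0$ put
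\begin{equation}\label{eq_E}
\mM_k=\mat{\mD_k^{11}+\mE_k&\mD_k^{12}\\ \mD_k^{21}&\mD_k^{22}},\qquad
\mE_{k+1}=\Sc_m(\mM_k).
\end{equation}
Then
\begin{equation}\label{eq_main}
\mJ_{k+1}=\Sc_1(\mM_k)=\mD_k^{22}-\mD_k^{21}(\mD_k^{11}+\mE_k)^{-1}\mD_k^{12},
\end{equation}
provided that the inverses needed to define the two sides exist. Likewise, $\mE_k=\Sc_m(\mA_k)$ whenever both sides are defined. All these inverses exist if the matrices $\mA_k$ are positive definite.
\end{proposition}

The proof is in Section \ref{sec_proof}. Writing (\ref{eq_G}) and (\ref{eq_E}) block by block recovers the three cases in which the result was first stated.

\begin{corollary}\label{cor_cases}
In the setting of Proposition \ref{prop_main}, let $\beta=m-l_2'$ and $\gamma=m+1-l_3'$. The matrices $\mD_k^{11},\mD_k^{12},\mD_k^{21},\mD_k^{22}$ are made of the blocks
\begin{equation}\label{eq_Gblocks}
\mG_k^{i,j}=\mB_k^{i-\beta,j-\beta}+\mC_k^{i-\gamma,j-\gamma},\qquad 1\leq i,j\leq m+1.
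\end{equation}
For $1\leq i,j\leq m$,
\begin{equation}\label{eq_Eblocks}
\begin{aligned}
\mE_{k+1}^{i,j}={}&\mE_k^{i+1,j+1}+\mB_k^{i+1-\beta,j+1-\beta}+\mC_k^{i+1-\gamma,j+1-\gamma}\\
&-\mN_k^{i+1,1}(\mN_k^{1,1})^{-1}\mN_k^{1,j+1},
\end{aligned}
\end{equation}
with the following values:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|l}
\text{case}&m&\beta&\gamma&\mN_k^{i,j}\\ \hline
l_3'>l_2'+1&l_3'-1&l_3'-l_2'-1&0&\mE_k^{i,j}+\mC_k^{i,j}\\
l_3'<l_2'+1&l_2'&0&l_2'-l_3'+1&\mE_k^{i,j}+\mB_k^{i,j}\\
l_3'=l_2'+1&l_2'&0&0&\mE_k^{i,j}+\mB_k^{i,j}+\mC_k^{i,j}
\end{array}
\]
\end{corollary}

\begin{corollary}\label{cor_one}
In the setting of Proposition \ref{prop_main}, suppose that $l_2\leq1$ and $l_3\leq2$. Then, for all $l_1$ and $l_4$,
\[
\mJ_{k+1}=\mD_k^{22}-\mD_k^{21}(\mD_k^{11}+\mJ_k)^{-1}\mD_k^{12}.
\]
\end{corollary}

Both corollaries are proved in Section \ref{sec_corproof}.

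\begin{remark}
The three rows of the table give equations (15), (21) and (25) of \cite{WS14}, with time shifted by one. Equation (\ref{eq_Gblocks}) gives the matrices $\mD_k$ of that paper and corrects two misprinted indices in $\mD_k^{21}$. The first column in which $\mB_k$ and $\mC_k$ overlap should be $l_3'-l_2'$ in its equation (19), and $l_2'-l_3'+2$ in its equation (23).
\end{remark}

\begin{remark}
The special cases in \cite[Corollaries 3.3--3.5]{WS14} follow by substitution, under the same truncation. If only $l_3$ may be nonzero, then $l_3>2$, $l_3\leq1$ and $l_3=2$ select the first, second and third rows of the table. If only $l_2$ may be nonzero, the second row applies with $\gamma=l_2'$. If only $l_1$ may be nonzero, Corollary \ref{cor_one} applies. When $\vx_0$ and all the noise variables are mutually independent, the truncation is exact and Corollary \ref{cor_one} is the recursion of \cite{TMN98}.
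\end{remark}

\section{Numerical Examples}\label{sec_4}

Both examples are scalar and can be checked by hand. Neither is used in the proofs.

\subsection{Example 1}

Let $x_0$ and all $w_k$ and $e_k$ be independent standard Gaussian variables. With $x_{-1}=x_{-2}=0$, consider
\[
x_{k+1}=w_k,\qquad z_k=x_k+v_k,\qquad v_k=x_k+x_{k-1}+x_{k-2}+e_k.
\]
For $k\geq3$ we have $v_k=w_{k-1}+w_{k-2}+w_{k-3}+e_k$. The correlation lengths are $(l_1,l_2,l_3,l_4)=(2,0,3,0)$, so $m=2$ and we may take $k_0=1$. The truncation is exact: $b_k$ is the $N(0,1)$ density and $c_k$ is the $N(x_{k-1}+x_k+2x_{k+1},1)$ density. Hence
\[
\mG_k=\mat{1&1&2\\1&1&2\\2&2&5},\qquad \mE_1=\mA_1=\mat{6&2\\2&5}.
\]
Proposition \ref{prop_main} gives
\[
\mM_1=\mat{7&3&2\\3&6&2\\2&2&5},\qquad
\mE_2=\frac17\mat{33&8\\8&31},\qquad J_3=\frac{733}{185}.
\]
The linear equation constructed in the proof confirms this value without inverting the full information matrix $\mA_3$. After clearing denominators, it reads
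\[
\mat{7&3&2&0\\3&7&3&2\\2&3&6&2\\0&2&2&5}\mat{34\\-46\\-50\\185}=\mat{0\\0\\0\\733}.
\]

\subsection{Example 2}

This example shows that $\mJ_k$ cannot be replaced by $\mJ_k^{\rm ex}$ in Proposition \ref{prop_main}. Consider
\[
x_{k+1}=x_k+w_k,\qquad z_k=x_k+v_k,\qquad v_k=e_{k+1}-e_k,
\]
where $x_0,e_k\sim N(0,1)$ and $w_k\sim N(0,q)$, $q>0$, are all independent. The correlation lengths are $(1,0,0,0)$, and we take $k_0=1$. Then
\[
\mA_1=\mat{1&0\\0&0}+\frac1q\mat{1&-1\\-1&1}+\frac13\mat{2&1\\1&2},
\qquad J_1=\frac{9+3q}{3+5q}\leq3.
\]

To find $c_k=p(z_{k+1}\mid x_{k+1},z_k)$, write $x_k=ax_{k+1}+\xi$, where $a=\operatorname{Var}x_k/\operatorname{Var}x_{k+1}\in(0,1)$ and $\xi$ is independent of $x_{k+1}$. The variable $z_k-ax_{k+1}=\xi+v_k$ has variance $s\geq2$ and covariance $-1$ with $v_{k+1}$. The pair $(\xi+v_k,v_{k+1})$ is independent of $x_{k+1}$. Therefore $c_k$ is Gaussian with mean $x_{k+1}-(z_k-ax_{k+1})/s$ and variance $2-1/s$, and
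\[
0<C_k=\frac{(1+a/s)^2}{2-1/s}\leq\frac32.
\]
Corollary \ref{cor_one} gives $J_{k+1}=C_k+J_k/(1+qJ_k)$. By induction, $0<J_k\leq 3(k+1)/2$.

Now fix $N=k+1\geq2$, take $q=N^{-3}$, and estimate $x_k$ by the mean of $z_0,\ldots,z_k$. The measurement noises telescope, and the error is
\[
\frac{e_N-e_0}{N}-\sum_{j=0}^{k-1}\frac{j+1}{N}\,w_j.
\]
Its mean square is at most $2/N^2+Nq=3/N^2$. By (\ref{eq_VT}), $J_k^{\rm ex}\geq N^2/3$, so
\[
J_k^{\rm ex}/J_k\geq 2N/9.
\]
No bound on this ratio can therefore follow from the correlation lengths alone. For $N=100$ the recursion gives $J_k^{-1}\geq1/150$, while the sample mean has mean-square error at most $3\times10^{-4}$. Thus $J_k^{-1}$ need not be a lower bound for the original system when the truncation is inexact. This system falls under \cite[Corollary 3.5]{WS14}, which must accordingly also be read as a statement about the truncated densities.

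\section{Conclusions}\label{sec_5}

After the finite-memory truncation, and whenever its terms are defined, the recursion of Wang and Shen follows from one linear equation carried forward in time. The matrices $\mE_{k+1}$ and $\mJ_{k+1}$ are two Schur complements of the same fixed-size matrix $\mM_k$, and the three original cases only record where zeros are padded. The recursion gives the PCRB when the truncation is exact. Otherwise, as Example 2 shows, any guarantee of accuracy needs assumptions beyond finite correlation lengths.

\section{Appendix}\label{sec_6}

For square matrices $\mA$ and $\mS$, write $\mA\to\mS$ if
\begin{equation}\label{eq_arrow}
\mA\mat{\mU\\ \mI}=\mat{0\\ \mS}\qquad\text{for some matrix }\mU.
\end{equation}
If $\mA$ and $\mS$ have the same size, $\mU$ is empty and this means $\mA=\mS$.

\begin{lemma}\label{lem}
Let $\mS$ have $s\times s$ blocks, and partition $\mA$ as in (\ref{eq_schur}).
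\begin{enumerate}
\item[(a)] If $\mA^{11}$ is invertible, then $\mA\to\mS$ if and only if $\mS=\Sc_s(\mA)$.
\item[(b)] If $\mA$ is invertible and $\mA\to\mS$, then $\mS$ is the inverse of $(\mA^{-1})^{22}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first row of (\ref{eq_arrow}) says that $\mU=-(\mA^{11})^{-1}\mA^{12}$, and the second that $\mS=\mA^{22}+\mA^{21}\mU$.
(b) Multiply (\ref{eq_arrow}) by $\mA^{-1}$. The second row becomes $\mI=(\mA^{-1})^{22}\mS$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_main}}\label{sec_proof}

We show by induction that $\mA_k\to\mE_k$. For $k=k_0$ this is Lemma \ref{lem}(a). Suppose that it holds at time $k$ with the matrix $\mU_k$, and set
\[
\mW=\mat{\mU_k&0\\ \mI&0\\ 0&\mI}.
\]
The three rows correspond to $\vx_{0:k-m}$, $\vx_{k-m+1:k}$ and $\vx_{k+1}$. The last two rows together form an identity matrix.

Since $\ln\tilde p_{k+1}=\ln\tilde p_k+\ln(b_kc_k)$, the matrix $\mA_{k+1}$ is the sum of $\mA_k$, placed on the states $\vx_{0:k}$, and $\mG_k$, placed on the states $\vx_{k-m+1:k+1}$. The first summand acts on the first two rows of $\mW$ and the second on the last two. Hence
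\begin{equation}\label{eq_step}
\mA_{k+1}\mW=\mat{0&0\\ \mE_k&0\\ 0&0}+\mat{0\\ \mG_k}=\mat{0\\ \mM_k}.
\end{equation}

Let $\mS$ be either $\Sc_m(\mM_k)$ or $\Sc_1(\mM_k)$. By Lemma \ref{lem}(a) there is a matrix $\mV$ with $\mM_k\binom{\mV}{\mI}=\binom{0}{\mS}$. Multiplying (\ref{eq_step}) on the right by $\binom{\mV}{\mI}$ gives
\[
\mA_{k+1}\,\mW\mat{\mV\\ \mI}=\mat{0\\ \mS}.
\]
Both $\mW$ and $\binom{\mV}{\mI}$ end in an identity matrix, so their product does too. Thus $\mA_{k+1}\to\mS$.

The choice $\mS=\Sc_m(\mM_k)=\mE_{k+1}$ completes the induction, and Lemma \ref{lem}(a) identifies $\mE_k$ with $\Sc_m(\mA_k)$ whenever the latter is defined. The choice $\mS=\Sc_1(\mM_k)$ gives (\ref{eq_main}), by part (a) or part (b) of the lemma according to which definition of $\mJ_{k+1}$ is used.

Finally, suppose that the matrices $\mA_k$ are positive definite. At each step (\ref{eq_step}) gives $\mM_k=\mW^T\mA_{k+1}\mW$, which is positive definite because $\mW$ has full column rank. Every matrix that we invert is then a principal submatrix of a positive definite matrix, so its inverse exists. \qed

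\subsection{Proofs of Corollaries \ref{cor_cases} and \ref{cor_one}}\label{sec_corproof}

The state $\vx_{k-m+i}$ has index $i$ in $\mG_k$, index $i-\beta$ in $\mB_k$ and index $i-\gamma$ in $\mC_k$. This is (\ref{eq_Gblocks}). In blocks, the definitions (\ref{eq_E}) read
\[
\mM_k^{i,j}=\mE_k^{i,j}+\mG_k^{i,j},\qquad
\mE_{k+1}^{i,j}=\mM_k^{i+1,j+1}-\mM_k^{i+1,1}(\mM_k^{1,1})^{-1}\mM_k^{1,j+1}.
\]
In the first block row and column of $\mM_k$, the term from $\mB_k$ vanishes if $\beta>0$, and the term from $\mC_k$ vanishes if $\gamma>0$. So $\mM_k$ agrees there with $\mN_k$, which gives (\ref{eq_Eblocks}) and proves Corollary \ref{cor_cases}.

If $l_2\leq1$ and $l_3\leq2$, then $m=1$. Since $\mA_k\to\mE_k$, Lemma \ref{lem} gives $\mE_k=\mJ_k$, and (\ref{eq_main}) becomes Corollary \ref{cor_one}. \qed

\end{document}
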